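# A Short Proof of the Phase Transition of Major Similarity Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** The major similarity degree of random $k$-SAT is the fraction of agreeing variables that maximizes the exponential growth rate of the expected number of pairs of solutions. Xu and Li proved that for every $k\ge5$ it jumps when $r$ (ratio of clauses to variables) crosses a threshold point $r_{cr}$. This paper gives a short, self-contained proof. The major similarity degree increases with $r$ from below $3/4$ to above $3/4$, but for $k\ge 5$ the second derivative test shows that it never equals $3/4$. A concavity argument then shows that this is its only jump. For $k=2,3,4$ there is no jump.

**Keywords:** random $k$-SAT, phase transition, similarity degree

A random $k$-SAT formula with $n$ variables and $rn$ clauses changes from satisfiable to unsatisfiable, with high probability, as $r$ passes a constant depending on $k$. This was long a conjecture for $k\ge3$. It was proved for large $k$ by Ding, Sly and Sun<sup>[1]</sup>, and recently for all $k\ge3$ by Carenini and by OpenAI (see the account in [2]).

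The arrangement of the solutions also changes with $r$. Xu and Li<sup>[3]</sup> studied it by sorting pairs of solutions according to the fraction of variables on which they agree. They called the fraction that dominates in expectation the *major similarity degree*, and proved that it has a discontinuity when $k\ge5$. Their proof writes $r$ as a function of a critical point of the growth rate. It shows by a case analysis that the second derivative of this function has one zero, and deduces that the first derivative has two. It then inverts the function on three intervals and differentiates the difference of two local maximum values. The only other proof known to us is in their later paper<sup>[4]</sup>, which follows the same route in more detail for a wider class of constraint satisfaction problems.

In this paper we obtain the jump from the fact that the single value $3/4$ is excluded for all $r$ (lemma 3). No critical points are counted and no function is inverted. Uniqueness and continuity away from the threshold, which the proof in [3] also gives, follow from the concavity of one explicit function $D$ (lemma 4).

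Several ingredients come from earlier work. The expectation in lemma 1 is computed in [3]. Up to the factor $-(1-s)$, the function $D$ appears in equation (3.17) of [4], and both papers check its sign at a test point depending on $k$. What we add is that one such check already forces the jump, and that with this factor the function is concave. The exchange argument in lemma 2 is standard in monotone comparative statics; see Topkis<sup>[5]</sup>, and Edlin and Shannon<sup>[6]</sup> for the strict form. Everything we use is proved below, apart from Stirling's formula and elementary calculus.

## 1 Definitions and lemmas

Fix $k\ge2$ and $r>0$. The definitions are those of [3], with the rounding made explicit.

**Definition 1** *Random $k$-SAT*

A random formula on $n$ variables is the conjunction of $\lfloor rn\rfloor$ independent clauses. Each clause is uniform among the $2^k\binom nk$ clauses on $k$ distinct variables.

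**Definition 2** *Major similarity degree*

For $0\le s\le1$, let $A_s^{Sat}$ be the set of ordered pairs of satisfying truth assignments, possibly equal, that agree on exactly $\lfloor sn\rfloor$ variables. A number $s_0\in[0,1]$ is a *major similarity degree* if

$$\lim_{n\to\infty}\frac{\ln E(|A_s^{Sat}|)-\ln E(|A_{s_0}^{Sat}|)}{n}\le0\quad\text{for all }s\in[0,1].$$

We write $M(r)$ for the set of major similarity degrees, and $s_{mj}(r)$ for an arbitrary element of it.

Put $c=2^k-2$ and, with $0\ln0=0$,

$$H(s)=-s\ln s-(1-s)\ln(1-s),\qquad G(s)=\ln(c+s^k),\qquad f_r(s)=H(s)+rG(s).$$

**Lemma 1** *$M(r)$ is the set of maximum points of $f_r$ on $[0,1]$. In particular it is nonempty and compact.*

**Proof.** There are $2^n\binom nS$ ordered pairs of assignments that agree on $S=\lfloor sn\rfloor$ variables. Fix one. A random clause is violated by each member of the pair with probability $2^{-k}$, and by both with probability $2^{-k}\binom Sk/\binom nk$. Hence

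$$E(|A_s^{Sat}|)=2^n\binom nS\left(\frac{c+\binom Sk/\binom nk}{2^k}\right)^{\lfloor rn\rfloor}.$$

By Stirling's formula, $\frac1n\ln E(|A_s^{Sat}|)\to f_r(s)+(1-rk)\ln2$. So the limit in definition 2 equals $f_r(s)-f_r(s_0)$. ∎

**Lemma 2** *Let $r>0$.*

a) *$M(r)\subset(1/2,1)$.*

b) *If $r<r'$, $s\in M(r)$ and $s'\in M(r')$, then $s<s'$.*

c) *If $r_j\to r$ and $s_j\in M(r_j)$, then every limit point of $(s_j)$ lies in $M(r)$.*

**Proof.** a) On $(0,1)$ we have

$$f_r'(s)=rG'(s)-\ln\frac{s}{1-s},\qquad G'(s)=\frac{ks^{k-1}}{c+s^k}>0.\tag{1}$$

Thus $f_r'$ is positive on $(0,1/2]$ and tends to $-\infty$ as $s\to1$.

b) Adding $f_r(s)\ge f_r(s')$ and $f_{r'}(s')\ge f_{r'}(s)$ gives $(r'-r)(G(s')-G(s))\ge0$, so $s\le s'$. If $s=s'$, then $f_r'(s)=f_{r'}'(s)=0$ by a). This is impossible, since the two derivatives differ by $(r'-r)G'(s)>0$.

c) For each $t\in[0,1]$, pass to the limit along a convergent subsequence in $f_{r_j}(s_j)\ge f_{r_j}(t)$. ∎

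We now eliminate $r$ from the second derivative test. For $0<s<1$ put

$$u(s)=(1-s)\ln\frac{s}{1-s},\qquad v(s)=\frac{c+s^k}{(k-1)c-s^k}>0,\qquad D(s)=u(s)-v(s).$$

Differentiating $\ln G'$ gives $sG''(s)/G'(s)=1/v(s)$. At a critical point $s$ of $f_r$, equation (1) gives $(1-s)\,rG'(s)=u(s)$. Since $H''(s)=-1/(s(1-s))$, it follows that

$$s(1-s)f_r''(s)=-1+\frac{u(s)}{v(s)}=\frac{D(s)}{v(s)}\qquad\text{whenever }f_r'(s)=0.\tag{2}$$

Therefore, whatever the value of $r$, we have $D\le0$ at every interior local maximum of $f_r$, and $D\ge0$ at every interior local minimum.

**Lemma 3** *If $k\ge5$, then $D(3/4)>0$. Consequently $3/4\notin M(r)$ for all $r>0$.*

**Proof.** Since $k-1\ge4$ and $c\ge30$,

$$v(3/4)\le\frac{c+1}{4c-1}\le\frac{31}{119}<0.27<\frac{\ln3}{4}=u(3/4).$$

By (2), $3/4$ is not a maximum point of any $f_r$. ∎

Lemmas 1–3 suffice for the jump. The next lemma is needed only for uniqueness and continuity.

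**Lemma 4** *If $k\ge5$ and $r>0$, then $M(r)$ has at most one point on each side of $3/4$.*

**Proof.** The function $u$ is concave, because $u'(s)=\frac1s-\ln\frac{s}{1-s}$ is decreasing. The function $v(s)+1=kc/((k-1)c-s^k)$ is convex, being the reciprocal of a positive concave function. So $D$ is concave.

Suppose that $a<b$ belong to $M(r)$ and lie on the same side of $3/4$. The minimum of $f_r$ on $[a,b]$ is attained at some $z\in(a,b)$, and $D(z)\ge0$ by (2). Since $D(3/4)>0$, concavity makes $D$ positive strictly between $z$ and $3/4$. But one of $a,b$ lies there, and $D(a),D(b)\le0$ by (2). This is a contradiction. ∎

## 2 Existence theorem for the $s_{mj}$ phase transition

Part a) below is theorem 1 of [3], with the added information that $3/4$ lies inside the jump for every $k\ge5$. Part b) contains the further conclusions about $s_{mj}$ reached in the course of the proof in [3].

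**Theorem 1** *For random $k$-SAT with $k\ge5$, there are numbers $r_{cr}>0$ and $s_{1cr}<3/4<s_{3cr}$, depending on $k$, with the following properties.*

a) *We have $s_{mj}(r)<s_{1cr}$ for $0<r<r_{cr}$, and $s_{mj}(r)>s_{3cr}$ for $r>r_{cr}$. Moreover,*

$$\lim_{r\uparrow r_{cr}}s_{mj}(r)=s_{1cr},\qquad\lim_{r\downarrow r_{cr}}s_{mj}(r)=s_{3cr}.$$

b) *$M(r_{cr})=\{s_{1cr},s_{3cr}\}$. For every other $r>0$ the major similarity degree is unique, and it is continuous and strictly increasing on $(0,r_{cr})$ and on $(r_{cr},\infty)$.*

**Proof.** a) For $r\ge0$ let

$$\Delta(r)=\max_{0\le s\le3/4}f_r(s)-\max_{3/4\le s\le1}f_r(s).$$

This function is continuous because $G$ is bounded. We have $\Delta(0)=H(1/2)-H(3/4)>0$, while

$$\Delta(r)\le\ln2+rG(3/4)-rG(1)\to-\infty\qquad(r\to\infty).$$

Choose $r_{cr}>0$ with $\Delta(r_{cr})=0$, and put

$$s_{1cr}=\min M(r_{cr}),\qquad s_{3cr}=\max M(r_{cr}).$$

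The set $M(r_{cr})$ meets both $[0,3/4]$ and $[3/4,1]$, and by lemma 3 it does not contain $3/4$. Hence $s_{1cr}<3/4<s_{3cr}$.

The two strict inequalities for $s_{mj}(r)$ are instances of lemma 2b). As $r\uparrow r_{cr}$, every limit point of $s_{mj}(r)$ is at most $s_{1cr}$ and, by lemma 2c), lies in $M(r_{cr})$. So it equals $s_{1cr}$. In the same way, every limit point as $r\downarrow r_{cr}$ equals $s_{3cr}$.

b) Lemmas 3 and 4 give $M(r_{cr})=\{s_{1cr},s_{3cr}\}$. For $r\ne r_{cr}$, part a) places all of $M(r)$ on one side of $3/4$, so it is a single point by lemma 4. Strict monotonicity and continuity now follow from lemma 2b) and 2c). ∎

Paper [4] remarks that $5$ is the smallest clause length for which the transition occurs. Equation (2) gives a short proof of this as well.

**Theorem 2** *For $k=2,3,4$, the major similarity degree is unique for every $r>0$, and it is a continuous, strictly increasing function of $r$.*

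**Proof.** Let $x=s/(1-s)$. The tangent to the logarithm at $3$ gives $\ln x\le\ln3-1+x/3<(1+x)/3$. Hence, for $0<s<1$,

$$u(s)=\frac{\ln x}{1+x}<\frac13\le\frac1{k-1}\le v(s).$$

So $D<0$, and by (2) the function $f_r$ has no interior local minimum. Two maximum points would have such a minimum between them, so $M(r)$ is a single point. Lemma 2b) and 2c) complete the proof. ∎

## 3 Conclusion

For $k\ge5$ the major similarity degree has exactly one jump, and for $k=2,3,4$ it has none. The jump occurs because a maximum point that moves monotonically from below $3/4$ to above $3/4$ is never allowed to equal $3/4$. The only estimate behind this is $31/119<(\ln3)/4$.

As in [3], these results concern the *expected* number of pairs of solutions, which is the annealed overlap distribution in the terminology of [7]. This expectation can be dominated by rare formulas, and we make no claim here about the solutions of a typical formula.
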